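# A Short Proof That the Running Intersection Relaxation Is Tight for Kite-Free β-Acyclic Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Khajavirad proved that the multilinear polytope of a kite-free β-acyclic hypergraph is described by the standard linearization and the running intersection inequalities. We give a short, self-contained proof of this theorem. Two exchanges between binary points on a facet identify the inequality that defines the facet. The proof stays in the original space and needs no disjunctive programming, decomposition theorem, or Fourier–Motzkin elimination. As a consequence, we recover the compact extended formulation of Del Pia and Khajavirad for the same class of hypergraphs.

**Keywords:** multilinear polytope • running intersection inequalities • hypergraph acyclicity • exchange arguments • extended formulations

## 1. Introduction

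### 1.1. Multilinear Polytopes of Acyclic Hypergraphs

Let $G=(V,E)$ be a hypergraph: $V$ is a finite set of nodes, and $E$ is a set of edges, each a subset of $V$ with at least two elements. We treat a node as a singleton when convenient. For $X\subseteq V$, define $z^X\in\{0,1\}^{V\cup E}$ by setting $z^X_p=1$ exactly when $p\subseteq X$. The *multilinear polytope* of $G$ is

$$\mathrm{MP}_G:=\operatorname{conv}\{z^X: X\subseteq V\}.$$

Maximizing a polynomial in binary variables, with nonlinear monomials indexed by $E$, amounts to maximizing a linear function over this polytope.

Explicit descriptions of $\mathrm{MP}_G$ are known under several acyclicity assumptions. For graphs, Padberg [13] shows that the standard linearization suffices exactly for forests. Buchheim et al. [3] and Del Pia and Khajavirad [4] extend this to Berge-acyclic hypergraphs, and the latter paper settles the γ-acyclic case using flower inequalities. Del Pia and Khajavirad [5] then introduce running intersection inequalities and prove that, together with the standard linearization, they describe $\mathrm{MP}_G$ for every kite-free β-acyclic hypergraph. This last theorem is our subject.

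Later work provides a polynomial-size extended formulation for all β-acyclic hypergraphs, but not a description in the original space (Del Pia and Khajavirad [6, 7]). Recent papers quote the kite-free theorem from [5] (Del Pia and Xu [8], Dettori and Di Gregorio [9]), and we know of no other proof of it.

### 1.2. Our Contribution

We prove the theorem directly (Theorem 1). Consider a facet of $\mathrm{MP}_G$. If no edge has a negative coefficient in its defining inequality, a standard rounding argument applies. Otherwise, fix an edge $e$ with a negative coefficient, and look at the other edges $f$ for which $z_f$ equals the monomial of $e\cap f$ at every binary point of the facet. Unless the facet is defined by $z_e\ge0$, those with maximal intersections with $e$ supply the neighbors of a running intersection inequality that defines it. We verify this by exchanging coordinates between two binary points, twice. The proof of Theorem 1 assumes only basic facts about polytopes and graphs.

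The same identification of facets yields the extended formulation of [5], with the same size bounds (Theorem 2). For this step only, we also use the classical fact that the maximal edges of a β-acyclic hypergraph have a running intersection ordering.

Both theorems are due to Del Pia and Khajavirad; only the argument is new. Its general plan, which is to find a listed inequality that is tight at all optimal solutions, is the one used by Lovász [11] for the matching polytope. Exchanging two binary points along connected components appears in the study of adjacency by Padberg [13] and Del Pia and Xu [8].

### 1.3. Organization

Section 2 recalls the relaxation. Section 3 states the key proposition and derives the two theorems. Section 4 compares the argument with earlier ones. Section 5 contains the two deferred proofs; only the first is needed for Theorem 1.

## 2. The Running Intersection Relaxation

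Throughout, we write $y_p:=1-z_p$. The *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$ is defined by

$$0\le z_p\le 1\quad(p\in V\cup E),\qquad z_e\le z_v\quad(v\in e\in E),\qquad y_e\le\sum_{v\in e}y_v\quad(e\in E). \tag{1}$$

The bound $z_v\ge0$ is not listed in [5]. It is redundant unless $v$ is *isolated*, that is, contained in no edge, and in that case it is clearly required.

An ordering $p_1,\dots,p_m$ of sets is a *running intersection ordering* if, for each $k\ge2$, the set $p_k\cap\bigcup_{i<k}p_i$ lies in a single $p_j$ with $j<k$. For edges $e$ and $f$, we call $e\cap f$ the *trace* of $f$ on $e$.

Fix an edge $e$. Let $f_1,\dots,f_m$, with $m\ge0$, be other edges whose traces on $e$ are nonempty and form a running intersection ordering. Put

$$N_k:=e\cap f_k\cap\bigcup_{i<k}f_i,\qquad W:=e\setminus\bigcup_k f_k,$$

and choose $u_k\in N_k$ whenever $N_k\ne\emptyset$. The associated *running intersection inequality*, with *center* $e$ and *neighbors* $f_1,\dots,f_m$, is

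$$-\sum_{k:N_k\neq\emptyset}z_{u_k}+\sum_{v\in W}z_v+\sum_{k=1}^m z_{f_k}-z_e\le\omega-1, \tag{2}$$

where $\omega$ counts the connected components of the hypergraph formed by the traces on the node set $e$. Adding all inequalities (2) to (1) gives the *running intersection relaxation* $\mathrm{MP}^{\mathrm{RI}}_G$.

When the traces are inserted in order, the $k$th one starts a new component if $N_k=\emptyset$ and joins exactly one existing component otherwise. Thus $\omega=|W|+|\{k:N_k=\emptyset\}|$, and (2) can be rewritten as

$$y_e\le\sum_{v\in W}y_v+\sum_{k:N_k=\emptyset}y_{f_k}+\sum_{k:N_k\ne\emptyset}(y_{f_k}-y_{u_k}). \tag{3}$$

**Proposition 1** (Del Pia and Khajavirad [5]). *For every hypergraph $G$, we have $\mathrm{MP}_G\subseteq\mathrm{MP}^{\mathrm{RI}}_G$.*

**Proof.** Each $z^X$ satisfies (1) and makes every summand in (3) nonnegative. It remains to find a summand equal to one when $e\not\subseteq X$. If $W\not\subseteq X$, the first sum has one. Otherwise, take the first $k$ with $e\cap f_k\not\subseteq X$. Then $y_{f_k}=1$. If $u_k$ exists, it lies in an earlier trace, so $y_{u_k}=0$. □

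## 3. Convex Hull Characterizations

### 3.1. Acyclicity in the Incidence Graph

The *incidence graph* $\Gamma$ of $G$ is the bipartite graph with sides $V$ and $E$ in which $v$ and $e$ are adjacent when $v\in e$. We speak of *vertices* and *links* of $\Gamma$, reserving *nodes* and *edges* for $G$. We write $\Gamma-S$ for the graph obtained by deleting the vertices in $S$.

A *β-cycle* is a cyclic sequence $v_1,e_1,\dots,v_t,e_t$ of distinct nodes and edges, with $t\ge3$, in which each node belongs to the two edges next to it and to no other edge of the sequence. Equivalently, it is an induced cycle of $\Gamma$ of length at least six. The hypergraph is *β-acyclic* if it has no β-cycle.

A *kite* is a triple of edges $e_0,e_1,e_2$ with $|e_0\cap e_1\cap e_2|\ge2$ for which $(e_0\cap e_1)\setminus e_2$ and $(e_0\cap e_2)\setminus e_1$ are both nonempty. Thus $G$ is *kite-free* exactly when any two traces on the same edge that share at least two nodes are nested.

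We need three simple observations. The first is a standard property of bipartite graphs without long induced cycles.

**Lemma 1.** *Let $G$ be β-acyclic, let $P$ be an induced path of $\Gamma$, and let $x$ be a vertex outside $P$ adjacent to both ends of $P$. Then $x$ is adjacent to every vertex of $P$ on the same side of $\Gamma$ as the ends.*

**Proof.** Otherwise, two consecutive neighbors of $x$ along $P$ are at distance at least four on $P$. The subpath between them forms a β-cycle with $x$. □

The second is an analogue of the separation property by which Fagin [10] characterizes γ-acyclicity.

**Lemma 2.** *Let $G$ be kite-free and β-acyclic, and let $e,f$ be distinct edges with $|e\cap f|\ge2$. Then the vertices $e$ and $f$ lie in different components of $\Gamma-(e\cap f)$.*

**Proof.** Otherwise, take a shortest path $e=f_0,v_1,f_1,\dots,v_t,f_t=f$ in that graph. It is induced, and $t\ge2$ because $v_1\notin e\cap f$. Applying Lemma 1 to each node of $e\cap f$ gives $e\cap f\subseteq f_0\cap f_1\cap f_2$. Since $v_1\in(f_1\cap f_0)\setminus f_2$ and $v_2\in(f_1\cap f_2)\setminus f_0$, the edges $f_1,f_0,f_2$ form a kite. □

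The third gives the form of the inequalities that we use, which is inequality (19) of [5].

**Lemma 3.** *Let $G$ be kite-free and β-acyclic, and let $e\in E$. Let $K\subseteq E\setminus\{e\}$ be a set of edges whose traces on $e$ are nonempty and pairwise incomparable. Then the subgraph $T$ of $\Gamma$ induced by the nodes of $e$ and the members of $K$ is a forest. Moreover, with $\delta_K(v):=|\{f\in K:v\in f\}|$,*

$$y_e\le\sum_{v\in e}\bigl(1-\delta_K(v)\bigr)y_v+\sum_{f\in K}y_f \tag{4}$$

*is a running intersection inequality.*

**Proof.** Incomparable traces share at most one node, so $T$ has no cycle of length four. A shortest cycle of $T$ would therefore be a β-cycle. Hence $T$ is a forest.

Root each component that meets $K$ at a member of $K$, and list $K$ as $f_1,\dots,f_m$ by nondecreasing depth. If $f_k$ is a root, then $N_k=\emptyset$; otherwise, $N_k$ consists of the parent of $f_k$. Since $|N_k|\le1$ for all $k$, the traces form a running intersection ordering. Each $v\in e\setminus W$ is the parent of $\delta_K(v)-1$ members of $K$, so (3) becomes (4). □

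### 3.2. The Description in the Original Space

Given $a\in\mathbb R^{V\cup E}$, call a set $X\subseteq V$ *optimal* if $z^X$ maximizes $az$ over $\mathrm{MP}_G$. Given also an edge $e$, call an edge $f\ne e$ *tied* to $e$ if $|e\cap f|\ge2$ and every optimal set that contains $e\cap f$ contains $f$.

**Proposition 2.** *Let $G$ be kite-free and β-acyclic, and let $a\in\mathbb R^{V\cup E}$. Let $e$ be an edge with $a_e<0$ that is contained in some optimal set. For each inclusion-maximal trace on $e$ of a tied edge, choose one tied edge with that trace, and let $K$ be the set of chosen edges. Then (4) holds with equality at $z^X$ for every optimal set $X$.*

We prove Proposition 2 in Section 5.1.

**Theorem 1** (Del Pia and Khajavirad [5, theorem 3]). *If $G$ is kite-free and β-acyclic, then $\mathrm{MP}_G=\mathrm{MP}^{\mathrm{RI}}_G$.*

**Proof.** Distinct multilinear monomials, including the constant one, are linearly independent on $\{0,1\}^V$, so $\mathrm{MP}_G$ is full-dimensional. By Proposition 1, it suffices to show that every facet-defining inequality $az\le\alpha$ of $\mathrm{MP}_G$ is valid for $\mathrm{MP}^{\mathrm{RI}}_G$.

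*Case A: $a_e\ge0$ for every edge $e$.* We use the usual threshold rounding (see Lovász [12]). Let $z\in\mathrm{MP}^{\mathrm{LP}}_G$, and put $X_t:=\{v\in V:z_v>t\}$. The point $\bar z:=\int_0^1z^{X_t}\,dt$ belongs to $\mathrm{MP}_G$. It satisfies $\bar z_v=z_v$ for all nodes and $\bar z_e=\min_{v\in e}z_v\ge z_e$ for all edges. Hence $az\le a\bar z\le\alpha$.

*Case B: $a_e<0$ for some edge $e$.* If no optimal set contains $e$, then $z_e\ge0$ is tight on the whole facet. Otherwise, by Proposition 2 and Lemma 3, a running intersection inequality (4) is tight on the whole facet. Either inequality is valid for $\mathrm{MP}_G$ and has a nonzero coefficient on $z_e$. By full-dimensionality, $az\le\alpha$ is a positive multiple of it. □

### 3.3. A Compact Extended Formulation

Call $G$ *closed* if $e\cap f\in E$ for all edges $e,f$ with $|e\cap f|\ge2$. For an edge $e$, let $K(e)$ be the set of maximal edges among those properly contained in $e$. Let $I(e)$ consist of the members of $K(e)$ and the nodes of $e$ that they do not cover.

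**Corollary 1.** *If $G$ is closed, kite-free, and β-acyclic, then $\mathrm{MP}_G$ is described by*

$$\begin{aligned}
&z_v\le1&&\text{for every node }v,\\
&z_p\ge0&&\text{for every maximal edge or isolated node }p,\\
&z_e\le z_p&&\text{for every }e\in E\text{ and }p\in I(e),\\
&\text{inequality (4) with }K=K(e)&&\text{for every }e\in E.
\end{aligned} \tag{5}$$

**Proof.** All these inequalities are valid. Chaining those in the third line gives $z_e\le z_p$ for every node or edge $p\subseteq e$, and then the first two lines give $0\le z\le1$. Case A above used nothing more.

In Case B, it remains to consider the inequality supplied by Proposition 2. If some tied edge $f$ contains $e$, we may take $K=\{f\}$, and (4) reads $z_f\le z_e$. Otherwise, every trace of a tied edge is an edge properly contained in $e$. Every edge properly contained in $e$ is tied by definition, so we may take $K=K(e)$. □

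A hypergraph is *two-laminar* if any two edges sharing at least two nodes are nested. Such a hypergraph is closed and kite-free, so Corollary 1 includes the description for two-laminar β-acyclic hypergraphs in [5, proposition 6].

For the general case, we use the following classical fact: *the maximal edges of a β-acyclic hypergraph admit a running intersection ordering* (Beeri et al. [2], Fagin [10]). Fix such an ordering $\bar e_1,\dots,\bar e_\kappa$. Following [5], define

$$S_j:=\bar e_j\cap\bigcup_{i<j}\bar e_i,\qquad E^+:=E\cup\{S_j:|S_j|\ge2\},\qquad G^+:=(V,E^+).$$

Let $G_i^+$ be the hypergraph on $\bar e_i$ whose edges are the members of $E^+$ contained in $\bar e_i$.

**Proposition 3.** *If $G$ is kite-free and β-acyclic, then $G^+$ is closed, kite-free, and β-acyclic.*

We prove Proposition 3 in Section 5.2.

**Theorem 2** (Del Pia and Khajavirad [5, theorem 2]). *Let $G$ be kite-free and β-acyclic, with edges of cardinality at most $r$.*

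(i) *System (5), written for $G^+$, describes $\mathrm{MP}_{G^+}$. It is an extended formulation of $\mathrm{MP}_G$ with at most $|V|+2|E|$ variables and $2(|V|+(r+1)|E|)$ inequalities.*

(ii) *Each $G_i^+$ is two-laminar and β-acyclic. A point $z$ belongs to $\mathrm{MP}_{G^+}$ if and only if its restriction to each $G_i^+$ belongs to $\mathrm{MP}_{G_i^+}$ and $0\le z_v\le1$ for each isolated node $v$.*

**Proof.** (i) Proposition 3 and Corollary 1 give the description, and $\mathrm{MP}_G$ is a coordinate projection of $\mathrm{MP}_{G^+}$. Clearly $|E^+|\le2|E|$. Each $\bar e_j$, being maximal, has a node outside all earlier maximal edges. Hence the first two lines of (5) contain at most $2|V|$ inequalities. In the ordering from the proof of Lemma 3, each member of $K(e)$ has a node outside all earlier members, so $|I(e)|\le r$. Hence the last two lines contain at most $(r+1)|E^+|$ inequalities.

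(ii) The hypergraph $G_i^+$ inherits β-acyclicity from $G^+$. It is two-laminar because its edges are traces on $\bar e_i$ in the kite-free hypergraph $G^+$. The stated conditions on $z$ are clearly necessary. They are sufficient because every inequality of (5), other than a bound on an isolated node, involves only variables of a single $G_i^+$ and is valid for $\mathrm{MP}_{G_i^+}$. □

## 4. Connections with the Decomposition-Based Approach

The original proof of Theorem 1 has three stages. The first describes the polytope of a two-laminar β-acyclic hypergraph by induction on the nodes. It applies the disjunctive formulation of Balas [1] and eliminates the resulting variables in a carefully chosen order [5, section 5.1]. The second establishes a decomposition theorem by constructing convex combinations explicitly [5, section 5.2]. The third uses another induction and another Fourier–Motzkin elimination to remove the variables of $E^+\setminus E$ [5, section 5.3].

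Here, the two claims in Section 5.1 replace all three stages. The two-laminar description and the decomposition of $\mathrm{MP}_{G^+}$ come out as consequences. We neither use nor reprove the general decomposition theorem [5, theorem 1], which also applies to hypergraphs with β-cycles.

The nest point approach of Del Pia and Khajavirad [6] gives an extended formulation for a larger class than Theorem 2 does. It also relies on decomposition, disjunctive programming, and elimination, as well as on the γ-acyclic theorem of [4]. Deriving Theorem 1 from it would require a further projection.

Example 2 of [5] shows where our argument breaks down in the presence of a kite. Take the β-acyclic hypergraph on $\{1,2,3,4\}$ with edges $12$, $123$, $124$, $1234$, and let $az=-z_{12}+z_{123}+z_{124}-z_{1234}$. Every set other than $e:=\{1,2\}$ is optimal. Each optimal set containing $e$ contains $123$ or $124$, but neither edge is tied to $e$. Thus Claim 1 below fails.

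## 5. Technical Proofs

### 5.1. Proof of Proposition 2

Let $\alpha$ be the maximum of $az$ over $\mathrm{MP}_G$. *Exchanging* two sets $X,Y\subseteq V$ on a set $U\subseteq V$ produces

$$X':=(X\setminus U)\cup(Y\cap U),\qquad Y':=(Y\setminus U)\cup(X\cap U).$$

Let $p\in V\cup E$. If $p\setminus(X\cap Y)$ is contained in $U$ or disjoint from $U$, then $X'\cap p$ and $Y'\cap p$ are $X\cap p$ and $Y\cap p$ in some order. In that case,

$$z^{X'}_p+z^{Y'}_p=z^X_p+z^Y_p. \tag{6}$$

In particular, (6) always holds when $p$ is a node.

For $Y\subseteq V$, define

$$A(Y):=\{f\in E\setminus\{e\}: f\subseteq Y,\ |e\cap f|\ge2\}.$$

Among the optimal sets containing $e$, fix one, $Y$, that minimizes $|A(Y)|$.

**Claim 1.** Every edge in $A(Y)$ is tied to $e$.

**Proof of Claim.** Suppose that $f\in A(Y)$ is not tied. Then some optimal set $X$ contains $e\cap f$ but not $f$. Let $C$ be the component of $\Gamma-(X\cap Y)$ containing the vertex $f$, and let $U$ be the set of nodes in $C$. Exchange $X$ and $Y$ on $U$. Because $C$ is a component, (6) holds for every $p$. Thus $az^{X'}+az^{Y'}=2\alpha$, and $Y'$ is optimal.

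Since $e\cap f\subseteq X\cap Y$, the graph $C$ lies in the component of $f$ in $\Gamma-(e\cap f)$. By Lemma 2, that component does not contain the vertex $e$, and hence it contains no node of $e$. Consequently,

$$e\cap U=\emptyset,\qquad\text{and}\qquad e\cap g\subseteq f\ \text{ for every edge }g\text{ in }C. \tag{7}$$

In particular, $e\subseteq Y'$. On the other hand, $f\not\subseteq Y'$, because $f\setminus X$ is a nonempty subset of $U$. By the choice of $Y$, there is therefore an edge $g\in A(Y')\setminus A(Y)$.

The sets $Y$ and $Y'$ differ only on $U$, so $g$ meets $U$ and is a vertex of $C$. It follows that

$$g\subseteq Y'\cap\bigl(U\cup(X\cap Y)\bigr)\subseteq X.$$

Hence $g\ne f$ and $f\cap g\subseteq X\cap Y$, so $C$ connects $f$ to $g$ in $\Gamma-(f\cap g)$. But (7) gives $|f\cap g|\ge|e\cap g|\ge2$. This contradicts Lemma 2. □

**Claim 2.** Let $X$ be optimal, and let $D_1,D_2$ be nonempty sets that partition $e\setminus X$. Then some member of $K$ meets both $D_1$ and $D_2$.

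**Proof of Claim.** Let $B$ be the set of all edges that meet both $D_1$ and $D_2$; note that $e\in B$. Let $\Gamma'$ be obtained from $\Gamma$ by deleting the vertices in $(X\cap Y)\cup B$.

We first show that $\Gamma'$ has no path from $D_1$ to $D_2$. A shortest such path is induced in $\Gamma$. None of its inner nodes lies in $e$: minimality excludes $D_1\cup D_2$, and $e\cap X\subseteq X\cap Y$ has been deleted. Yet Lemma 1, with $x=e$, shows that all its nodes lie in $e$. The path therefore consists of its two ends and a single edge containing both. That edge belongs to $B$, which is impossible.

Let $U$ be the set of nodes reachable from $D_1$ in $\Gamma'$, so that $D_1\subseteq U$ and $D_2\cap U=\emptyset$. Exchange $X$ and $Y$ on $U$. Then (6) holds for every $p\notin B$. The sets $X$ and $X'$ are disjoint from $D_2$, and $Y'$ is disjoint from $D_1$, so none of these three sets contains a member of $B$. Hence

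$$2\alpha\ \ge\ az^{X'}+az^{Y'}\ =\ 2\alpha-\sum_{g\in B:\,g\subseteq Y}a_g.$$

The last sum is thus nonnegative. It includes the negative term $a_e$, so it also includes a term with $g\ne e$. This edge $g$ belongs to $A(Y)$ and is tied by Claim 1. Its trace on $e$ meets both $D_1$ and $D_2$ and is contained in the trace of a member of $K$. □

Now let $X$ be any optimal set, put $D:=e\setminus X$, and evaluate (4) at $z^X$. Each $f\in K$ is tied, so $y_f=1$ exactly when $f$ meets $D$. The right-hand side of (4) therefore equals

$$|D|+|\{f\in K:f\cap D\neq\emptyset\}|-\sum_{v\in D}\delta_K(v). \tag{8}$$

Consider the subgraph of $\Gamma$ induced by $D$ and the members of $K$ that meet $D$. By Lemma 3, it is a forest. Expression (8) is its number of vertices minus its number of links, which is its number of components.

If $D=\emptyset$, this number is $0=y_e$. Otherwise, every component contains a node of $D$, and Claim 2 shows that there is only one component. The number is then $1=y_e$. □

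### 5.2. Proof of Proposition 3

Each $S_j$ with $j\ge2$ equals $\bar e_j\cap\bar e_l$ for some $l<j$. To show that $G^+$ is kite-free and β-acyclic, it is therefore enough to check that both properties survive the addition of one new edge $g=e\cap f$, where $e,f$ are existing edges and $|g|\ge2$.

Let $h$ be an existing edge with $|g\cap h|\ge2$. The traces $e\cap h$ and $f\cap h$ are nested, so $g\cap h$ equals one of them. Thus, after the addition, traces on an existing edge that share at least two nodes are still nested. This holds in particular for traces on $e$, and hence also for traces on its subset $g$. No kite is created.

Suppose that a β-cycle passes through $g$. Removing the vertex $g$ leaves an induced path of length at least four in the old incidence graph, with its ends in $g$ and its inner nodes outside $g$. The vertices $e$ and $f$ are adjacent to both ends, so they are not on the path. By Lemma 1, all nodes of the path lie in $e\cap f=g$, a contradiction.

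It remains to show that $G^+$ is closed. Let $e,f\in E^+$ satisfy $|e\cap f|\ge2$; we may assume that they are incomparable. If $h$ is a maximal edge containing $e$, then the traces $e$ and $f\cap h$ on $h$ are nested. Since $e\not\subseteq f$, we get $h\cap f=e\cap f$, and $h,f$ are again incomparable. Enlarging $f$ in the same way shows that $e\cap f=\bar e_i\cap\bar e_j$ for some $i\le j$.

Choose such a representation with $j$ smallest. Then $i<j$, because $e\cap f$ is not a maximal edge. Write $S_j=\bar e_j\cap\bar e_l$ with $l<j$. Since $\bar e_i\cap\bar e_j\subseteq S_j$, we have

$$e\cap f=(\bar e_i\cap\bar e_l)\cap S_j.$$

The two sets on the right are traces on $\bar e_l$ sharing at least two nodes, so $e\cap f$ equals one of them. The minimality of $j$ excludes the first. Hence $e\cap f=S_j\in E^+$. □
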